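\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\let\epsilon\varepsilon
\let\phi\varphi
\def\x{{\boldsymbol{x}}}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\I{\mathbb I}
\def\Pr{\mathbb P}
\def\O{\mathcal O}
\DeclareMathOperator*{\med}{med}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{The query complexity of multiple change point estimation\\ in highly dependent time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of length $n$ consists of a known number of segments, each generated by an unknown stationary ergodic distribution. We ask how many of its entries must be read to obtain almost surely consistent estimates of the change points. We show that $\O(\log n)$ entries are never enough, even for i.i.d.\ binary segments, and that a randomised estimator succeeds with any budget that grows faster. We then construct a deterministic, non-adaptive estimator that reads at most $(\log n)^{10}$ entries. No mixing or independence is assumed. Stationarity is essential for this last result: if the frequencies within each segment are only assumed to converge, then every consistent deterministic estimator reads a positive fraction of the sequence.
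\end{abstract}

\section{Introduction}\label{sec:intro}
Locating the times at which the distribution of a sequence changes is a basic task of statistics \cite{BD}. In its offline form, one is handed a sequence
$$
\x=X_1,\dots,X_{\lfloor n\theta_1\rfloor},X_{\lfloor n\theta_1\rfloor+1},\dots,X_{\lfloor n\theta_\kappa\rfloor},X_{\lfloor n\theta_\kappa\rfloor+1},\dots,X_n
$$
made of $\kappa+1$ segments, adjacent ones having different process distributions, and is asked for $\theta_1,\dots,\theta_\kappa$. Khaleghi and Ryabko \cite{KR} showed that when $\kappa$ is known these parameters have almost surely consistent estimates, provided only that each segment is stationary ergodic. Their algorithm takes $\O(\kappa^2n^2\operatorname{polylog}n)$ steps. Like the other methods for this framework \cite{RR,KR12,KR14}, it reads the whole sequence.

Under stronger assumptions much of the data can be skipped. In a signal-plus-noise model, Lu, Banerjee and Michailidis \cite{LBM} retain the accuracy of a full analysis with about $n^{1/k}$ observations, taken in $k$ stages. Optimistic search \cite{Kovacs} evaluates a gain function $\O(\log n)$ times, although each evaluation involves many observations. Sample complexity has also been studied under bandit feedback \cite{GT}. These results rest on quantitative control of the noise. For a stationary ergodic process, frequencies can converge arbitrarily slowly, and one might expect that a positive fraction of the data has to be read.

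In this paper we determine how far the cost of the result of \cite{KR} can be reduced, with its assumptions and its conclusion unchanged. Let $q(n)$ be a non-decreasing bound on the number of entries read. We prove that a consistent randomised estimator exists {\em if and only if} $q(n)/\log n\to\infty$. The same threshold holds for the running time. Our main construction shows that randomisation can be removed at a polynomial price: there is a consistent {\em deterministic} estimator that reads $(\log n)^{10}$ entries, at positions depending only on $n$.

It is observed in \cite{KR} that their proof needs only the convergence of frequencies, so that it extends to asymptotically mean stationary (AMS) ergodic segments. The two classes of processes are usually treated as nearly interchangeable in this area \cite[Section~1.1]{Rbook}. We show that for deterministic estimators their costs are exponentially far apart. The budgets for which consistency is possible are as follows.
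\begin{center}
\begin{tabular}{l|l|l}
 & stationary ergodic segments & AMS ergodic segments\\\hline
randomised & iff $q(n)/\log n\to\infty$ & iff $q(n)/\log n\to\infty$\\
deterministic & $(\log n)^{10}$, but not $\O(\log n)$ & iff $\liminf q(n)/n>0$
\end{tabular}
\end{center}
Three of these four entries are sharp. In the fourth we do not determine the best exponent.

The closest precedents for the deterministic result are the pointwise ergodic theorems along sparse sequences. They hold for the squares and for sparse random sets \cite{Bourgain}, and even for some sequences with polylogarithmically many terms below $n$ \cite{JLW}. However, they sample at prescribed distances from the start of the process, whereas here a segment starts at an unknown position that moves with $n$. Averages over short moving windows need not converge almost surely \cite{AdJ,BJR}. In fact we show that {\em no} fixed set of positions of density zero allows consistent change point estimation. We therefore prove a sparse ergodic theorem that tolerates an unknown motion of the window (Lemma~\ref{lem:erg}). In it the sampling pattern changes with every $n$, and averages are combined by iterated medians.

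Several ingredients are borrowed. Iterated medians appear in robust statistics \cite{RB}. We use random Cayley graphs \cite{AR} and random bipartite expanders \cite{Pinsker}, and the way in which we alternate them is inspired by the zig-zag constructions \cite{RVW,CRVW}. The passage from cyclic groups to processes follows Calder\'on's transference principle \cite{Calderon} and a domination argument of Maker \cite{Maker}. The logarithmic threshold is related to the fact that a sampler with error probability $\delta$ needs order $\log(1/\delta)$ queries \cite{CEG}. That fact alone does not exclude almost sure convergence, since the same data and the same coins may be reused for all $n$.

\medskip
\noindent{\bf Organisation.}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:main} states the lower bound and the upper bounds, and explains the estimators. Section~\ref{sec:limits} treats AMS processes and fixed sampling schedules. Open questions are collected in Section~\ref{sec:conc}, and all proofs are in Section~\ref{sec:proofs}.

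\section{Preliminaries}\label{sec:pre}
Logarithms are to base $2$. We write $a..b$ for the integers from $a$ to $b$, and $Y_{a..b}$ for $(Y_a,\dots,Y_b)$. Let $\mathcal B$ be the countable set of all half-open dyadic cubes in the spaces $\R^m$, $m\in\N=\{1,2,\dots\}$. Two different distributions on $\R^\infty$ differ on the event $\{Y_{1..m}\in B\}$ for some $B\in\mathcal B$. The frequency of an $m$-dimensional cube $B$ in $Y_{1..n}$ is
$$
\nu(Y_{1..n},B):=\frac1{n-m+1}\sum_{i=1}^{n-m+1}\I\{Y_{i..i+m-1}\in B\}
$$
if $n\ge m$, and is $0$ otherwise.

\begin{defn}
A process $(Y_i)_{i\in\N}$ is {\em AMS ergodic} if for every $B\in\mathcal B$ the frequency $\nu(Y_{1..n},B)$ converges almost surely to a constant $\rho(B)$.
\end{defn}
This is the notion used in \cite[Section~5]{KR}. It involves only cubes, and so is wider than the one in \cite{Gray}, which involves all measurable sets. By the ergodic theorem, a stationary ergodic process is AMS ergodic, with $\rho(B)=\Pr(Y_{1..m}\in B)$. A stationary ergodic process also has a stationary ergodic extension indexed by $\Z$, which we use without further comment.

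\section{Problem formulation}\label{sec:problem}
The model is that of \cite{KR}, up to the rounding of segment lengths. The number $\kappa\ge1$ is known. The parameters $0=\theta_0<\theta_1<\dots<\theta_{\kappa+1}=1$ are unknown, and so is $\lambda_{\min}:=\min_k(\theta_k-\theta_{k-1})$. There are $\kappa+1$ real-valued processes $Y^{(1)},\dots,Y^{(\kappa+1)}$, called {\em rows}, which may depend on each other in any way. Each row is stationary ergodic or, where we say so, AMS ergodic. The limiting frequencies $\rho_k$ of the rows satisfy $\rho_k\ne\rho_{k+1}$ for $k=1..\kappa$. The sample $\x=X_{1..n}$ of length $n$ is given by
$$
X_t:=Y^{(k)}_{t-\lfloor n\theta_{k-1}\rfloor}\qquad\text{for }\lfloor n\theta_{k-1}\rfloor<t\le\lfloor n\theta_k\rfloor .
$$

An {\em estimator} is a sequence of measurable procedures, one for each $n$. The $n$th procedure reads entries of $\x$ one at a time, choosing each position in the light of the values already seen, and then outputs $\hat\theta_1(n),\dots,\hat\theta_\kappa(n)$. It is {\em non-adaptive} if the positions do not depend on the values. A {\em randomised} estimator may also use a random seed $\omega$ that is independent of the rows. One seed serves all $n$, so the coins used for different $n$ may be fresh or shared.

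An estimator has {\em budget} $q$ if its $n$th procedure reads at most $q(n)$ entries, whatever the input and the seed. It is {\em consistent} for a class of rows if
$$
\lim_{n\to\infty}\max_{k=1..\kappa}|\hat\theta_k(n)-\theta_k|=0\quad\text{a.s.}
$$
for all parameters and all rows from that class.

\section{Main results}\label{sec:main}
We first state the results and then describe the estimators. All theorems hold for every $\kappa\ge1$.

\begin{thm}\label{thm:log}
Let $q$ be non-decreasing.
\begin{enumerate}
\item[(i)] Suppose that $\liminf q(n)/\log n<\infty$. For every estimator with budget $q$, possibly randomised and adaptive, there are parameters and independent binary i.i.d.\ rows such that
$$
\Pr\left(|\hat\theta_1(n)-\theta_1|>1/32\text{ for infinitely many }n\right)\ge1/2 .
$$
\item[(ii)] Suppose that $q(n)/\log n\to\infty$. Then some non-adaptive randomised estimator with budget $q$ is consistent for AMS ergodic rows, and hence for stationary ergodic rows.
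\end{enumerate}
\end{thm}

\begin{thm}\label{thm:det}
There is a deterministic non-adaptive estimator with budget $(\log n)^{10}$ that is consistent for stationary ergodic rows.
\end{thm}

\noindent{\bf Remark 1.} The lower bound also constrains estimators that have no budget. Take any consistent estimator, cut it off after $C\log n$ reads, and apply Theorem~\ref{thm:log}(i). It follows that for every $C$ there are i.i.d.\ rows on which, with probability at least $1/2$, the original estimator reads more than $C\log n$ entries infinitely often.

\medskip
All our estimators are instances of Algorithm~\ref{alg}. Fix a countable family $\mathcal I$ of closed intervals of positive length in $(0,1)$, such that every non-empty open subinterval of $(0,1)$ contains a member of $\mathcal I$. Unless stated otherwise, $\mathcal I$ consists of all such intervals with rational endpoints. Let $(I_i,I_i',B_i)$, $i\in\N$, enumerate $\mathcal I\times\mathcal I\times\mathcal B$, and let $K_i$ be the smallest interval containing $I_i\cup I'_i$.

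The algorithm calls a subroutine $\hat p_n(I,B)\in[0,1]$. For $I=[\alpha,\beta]$, it estimates the frequency of $B$ in the {\em window} $X_{\lceil\alpha n\rceil..\lfloor\beta n\rfloor}$. A disagreement between the windows $I_i$ and $I'_i$ is evidence of a change in $K_i$. The algorithm places its $\kappa$ points so as to leave as little evidence as possible unexplained.

\begin{algorithm}[h]
\caption{Change point estimation from window estimates}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} access to $X_{1..n}$, number $\kappa$ of change points, number $r_n$ of comparisons
\For{$i=1..r_n$}
\State $d_i\gets|\hat p_n(I_i,B_i)-\hat p_n(I'_i,B_i)|$
\EndFor
\State \textbf{return:} a minimiser over $0\le\vartheta_1\le\dots\le\vartheta_\kappa\le1$ of
$$D_n(\vartheta):=\sum_{i=1}^{r_n}2^{-i}d_i\,\I\{K_i\text{ contains none of }\vartheta_1,\dots,\vartheta_\kappa\}$$
\end{algorithmic}
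\end{algorithm}

Moving a coordinate of $\vartheta$ leftwards to the nearest point of $\{0,\min K_1,\dots,\min K_{r_n}\}$ does not increase $D_n$. So it is enough to examine $(r_n+1)^\kappa$ candidates, among which ties are broken lexicographically. The algorithm is consistent as soon as $r_n\to\infty$, however slowly, and for all $I\in\mathcal I$, $B\in\mathcal B$ and $k$,
\begin{equation}\label{eq:window}
\hat p_n(I,B)\to\rho_k(B)\ \text{ a.s.}\qquad\text{whenever }I\subset(\theta_{k-1},\theta_k).
\end{equation}
For Theorem~\ref{thm:log}(ii), the subroutine inspects about $r_n\log n$ random positions of the window. For Theorem~\ref{thm:det}, it computes the frequency of $B$ in a few very short blocks of the window, and combines the results by a formula of the following kind.

\begin{defn}
Identify $\Z_P$ with $0..P-1$. A {\em median formula} on $\Z_P$ is a map $\Phi:\R^{\Z_P}\to\R$ obtained from the coordinate maps $f\mapsto f(s)$ by repeatedly taking medians of an odd number of terms. Its {\em size} is the number of coordinate maps used, counted with repetitions.
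\end{defn}
Write $\tau_af(s):=f(a+s)$ for $a,s\in\Z_P$. Each $n$ between $2^j$ and $2^{j+1}$ gets a formula of its own. We start from $\O(j)$ trivial formulas, and repeatedly turn a family $(\Psi_v)_{v\in1..V}$ into a much larger family $(\Phi_u)_{u\in1..U}$ by the rule
\begin{equation}\label{eq:step}
\Phi_u(f):=\med_{i=1..3}\ \med_{l=1..19}\ \Psi_{b_l(u)}\big(\tau_{a_i(u)}f\big).
\end{equation}
Here $a_i:1..U\to\Z_P$ and $b_l:1..U\to1..V$ are fixed maps. We choose them so that the {\em total} number of errors, over all formulas of the family and all positions of the window, decreases at each step, even though the family grows. This total is what the Borel--Cantelli lemma needs when the motion of the window is unknown.

\medskip
\noindent{\bf Computational complexity.}
Count a read, a draw of a uniform index, an arithmetic operation or a comparison as one step. Given $r_n$, the randomised estimator takes at most $c(r_n,\kappa)\log n$ steps, for some function $c$. Thus any running time growing faster than $\log n$ is attained by letting $r_n$ grow slowly, while $\O(\log n)$ is excluded by Theorem~\ref{thm:log}(i). In the same way, the deterministic estimator takes $\O((\log n)^{10})$ steps once its formulas are tabulated. The formulas do not depend on the data and can be found by a finite search, but we do not claim that this search is efficient.

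\section{Limits of generalisation: AMS processes and fixed schedules}\label{sec:limits}
The algorithm of \cite{KR} and the estimator of Theorem~\ref{thm:log}(ii) remain consistent when the rows are altered on a set of positions of density zero. No deterministic estimator with a sublinear budget has this property.

\begin{thm}\label{thm:ams}
A deterministic estimator with budget $q$ that is consistent for AMS ergodic rows exists if and only if $\liminf q(n)/n>0$. The condition is necessary even if every row is a constant binary sequence altered on a set of density zero.
\end{thm}

The estimator of Theorem~\ref{thm:det} reads different positions for different $n$. It would be simpler to record the series along one sparse set of times, such as the squares. This cannot be done.

\begin{thm}\label{thm:fixed}
Let $S\subset\N$ satisfy $\liminf_{N\to\infty}|S\cap1..N|/N=0$. Then no estimator, randomised or not, that reads only positions in $S$ is consistent for stationary ergodic rows. On the other hand, for every $\delta>0$ some deterministic estimator that is consistent for such rows reads only positions in a fixed set of density at most $\delta$.
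\end{thm}

\section{Concluding remarks}\label{sec:conc}
The absence of convergence rates does not force a change point estimator to read much of the data. With randomisation, the threshold for stationary ergodic segments is the same as for i.i.d.\ ones. Without it, the cost is polylogarithmic under stationarity and linear under mere convergence of frequencies.

Two questions remain. First, the best exponent for deterministic estimators lies between $1$ and $10$, and we do not know whether every budget with $q(n)/\log n\to\infty$ suffices. Second, the maps in \eqref{eq:step} are obtained by the probabilistic method, and an explicit choice would remove the need for tables. The constants in our construction are very large, and we do not offer it as a practical method.

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof sketch]
For Theorem~\ref{thm:det}, call a position bad if the short block starting there has an inaccurate frequency. By ergodicity the bad positions eventually have small density. A median formula errs only if many of its inputs are bad. To count the errors of the family \eqref{eq:step}, call a shift heavy if many of the old formulas err there. At a shift that is not heavy, the expansion of the maps $b_l$ makes the inner median remove most errors. Heavy shifts are rare, and the maps $a_i$ seldom lead to two of them at once, so the outer median removes their effect. After $\O(\log j)$ steps there are $2^j$ formulas, of which on average at most $j^{-1.02}$ err at a given shift. By stationarity, the error probability of a formula does not depend on the position of the window. The error probabilities are therefore summable over $n$.

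For the lower bounds, we run the estimator on a sample from which the first change has been erased. We then choose the second row so that, for infinitely many $n$, the estimator sees exactly the same values.
\end{proof}

\subsection{Lemmas for the upper bounds}

\begin{lem}\label{lem:alg}
If $r_n\to\infty$ and \eqref{eq:window} holds, then Algorithm~\ref{alg} is consistent.
\end{lem}
\begin{proof}
Work on the event of probability $1$ on which all the countably many limits in \eqref{eq:window} hold. If $K_i$ contains none of $\theta_1,\dots,\theta_\kappa$, then it lies in a single interval $(\theta_{k-1},\theta_k)$, so that $d_i\to0$. Since $d_i\le1$, dominated convergence gives $D_n(\theta)\to0$.

Fix $\eta\in(0,\lambda_{\min}/2)$. For each $k\in1..\kappa$ choose $i=i(k)$ with $I_i\subset(\theta_k-\eta,\theta_k)$, $I'_i\subset(\theta_k,\theta_k+\eta)$ and $\rho_k(B_i)\ne\rho_{k+1}(B_i)$. Then $d_{i(k)}$ has a positive limit. Hence for large $n$ we have $i(k)\le r_n$ and $2^{-i(k)}d_{i(k)}>D_n(\theta)$ for all $k$. A minimiser of $D_n$ then has a coordinate in each $K_{i(k)}\subset(\theta_k-\eta,\theta_k+\eta)$. These $\kappa$ intervals are disjoint and the coordinates are ordered, so $|\hat\theta_k(n)-\theta_k|<\eta$ for every $k$.
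\end{proof}

The next two lemmas are standard applications of the probabilistic method; compare \cite{AR} and \cite{Pinsker}. We prove them in the form that we need.

\begin{lem}\label{lem:shift}
Let $j,P,U\in\N$ with $P\le2^j$. There are maps $a_1,a_2,a_3:1..U\to\Z_P$ such that for all $i<i'$ and all $H\subset\Z_P$,
$$
\big|\{(x,u)\in\Z_P\times1..U:\ x+a_i(u)\in H,\ x+a_{i'}(u)\in H\}\big|\le\frac{U|H|^2}{P}+4\sqrt{jU}\,|H| .
$$
\end{lem}
\begin{proof}
Choose all values $a_i(u)$ independently and uniformly. For $i<i'$ and a character $\chi$ of $\Z_P$, let $\sigma(\chi):=\sum_u\chi(a_{i'}(u)-a_i(u))$. If $\chi$ is non-trivial, the terms are independent, with mean $0$ and modulus $1$. Hoeffding's inequality for the real and imaginary parts gives $\Pr(|\sigma(\chi)|>4\sqrt{jU})\le4e^{-4j}$. Since $3\cdot2^j\cdot4e^{-4j}<1$, we can fix maps for which $|\sigma(\chi)|\le4\sqrt{jU}$ for all three pairs and all non-trivial $\chi$.

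By Fourier inversion, the number to be bounded equals
$$
\frac1P\sum_\chi\Big|\sum_{z\in H}\chi(z)\Big|^2\sigma(\chi).
$$
The trivial character contributes $U|H|^2/P$. By Parseval's identity, the others contribute at most $4\sqrt{jU}\,|H|$.
\end{proof}

Given maps $b_1,\dots,b_{19}:1..U\to1..V$, we say that $A\subset1..V$ {\em captures} $u\in1..U$ if $b_l(u)\in A$ for at least $10$ values of $l$.

\begin{lem}\label{lem:hash}
Let $U,V\in\N$ and $L\in[7,V/2]$ satisfy $UL^2\le2^{-38}V^3$. There are maps $b_1,\dots,b_{19}:1..U\to1..V$ such that every $A\subset1..V$ with $|A|\le L$ captures at most $|A|/7$ elements.
\end{lem}
\begin{proof}
Choose all values $b_l(u)$ independently and uniformly. Suppose that $A$ violates the claim, and put $h:=\lfloor|A|/7\rfloor+1$. Then $A$ captures at least $h$ elements, and $|A|<7h\le2L\le V$. Enlarging $A$, we get a set of size exactly $7h$ that captures at least $h$ elements. For a given $h$ with $7h\le 2L$, the probability that such a set exists is at most
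\begin{align*}
\binom V{7h}\binom Uh\left(2^{19}\Big(\frac{7h}V\Big)^{10}\right)^h
&\le\left(\Big(\frac{eV}{7h}\Big)^7\,\frac{eU}h\,2^{19}\Big(\frac{7h}V\Big)^{10}\right)^h\\
&=\left(\frac{7e^82^{19}U(7h)^2}{V^3}\right)^h
\le\left(\frac{2^{36}UL^2}{V^3}\right)^h\le4^{-h}.
\end{align*}
The sum over $h\ge1$ is less than $1$.
\end{proof}

A median formula maps indicator functions $\I_E$ to $0$ or $1$. Moreover, for every interval $J\subset\R$,
\begin{equation}\label{eq:robust}
\text{if }f(s)\in J\text{ for all }s\notin E\text{, and }\Phi(\I_E)=0,\text{ then }\Phi(f)\in J.
\end{equation}
This follows by induction on the formula, because a median lies in $J$ whenever more than half of its arguments do. For a family $\Phi=(\Phi_u)_u$ and a set $E\subset\Z_P$, define the number of errors
$$
\operatorname{err}(\Phi,E):=\big|\{(x,u):\ x\in\Z_P,\ \Phi_u(\tau_x\I_E)=1\}\big| .
$$
Put $\delta_0:=2^{-66}$. The following lemma is the core of the construction.

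\begin{lem}\label{lem:formulas}
Let $j,P\in\N$ with $P\le2^j$. There is a family $\Phi^{j,P}=(\Phi^{j,P}_u)_{u\in1..2^j}$ of median formulas on $\Z_P$, each of size at most $57j^{9.98}$, such that
$$
\operatorname{err}(\Phi^{j,P},E)\le Pj^{-1.02}\qquad\text{for every }E\subset\Z_P\text{ with }|E|\le\delta_0P .
$$
\end{lem}
\begin{proof}
{\bf Step 1: construction.}
Let $M:=2^{64}$, and for $t\ge0$ let $w_t:=2^{(3/2)^t}$ and $V_t:=\lceil Mjw_t^2\rceil$. We define families $\Phi^{(t)}$ of $V_t$ formulas of size $57^t$. The family $\Phi^{(0)}$ consists of $V_0=2^{66}j$ copies of $f\mapsto f(0)$.

Given $\Psi:=\Phi^{(t)}$, put $V:=V_t$, $U:=V_{t+1}$ and $L:=2^{12}\sqrt{jU}$. Since $w_{t+1}^2=w_t^3$, we have $U\le2Mjw_t^3$. Therefore
$$
UL^2=2^{24}jU^2\le2^{26}M^2j^3w_t^6\le2^{26}V^3/M=2^{-38}V^3,
\qquad 7^2\le L^2\le2^{25}Mj^2w_t^3\le V^2/4 .
$$
So we may take maps $b_l$ from Lemma~\ref{lem:hash}. Take maps $a_i$ from Lemma~\ref{lem:shift}, and define $\Phi^{(t+1)}$ by \eqref{eq:step}. The size is multiplied by $3\cdot19=57$. None of these choices depends on $E$.

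{\bf Step 2: the number of errors contracts.}
Fix $E$ with $|E|\le\delta_0P$, and write $e_t:=\operatorname{err}(\Phi^{(t)},E)$. Then $e_0=2^{66}j|E|\le jP$. We show that
\begin{equation}\label{eq:contract}
e_t\le jP\quad\text{implies}\quad e_{t+1}\le0.44\,e_t .
\end{equation}
Keep the notation of Step~1. For $z\in\Z_P$ let $A_z:=\{v\in1..V:\Psi_v(\tau_z\I_E)=1\}$, so that $\sum_z|A_z|=e_t$. The set of heavy shifts $H:=\{z:|A_z|>L\}$ satisfies $|H|\le e_t/L$.

By \eqref{eq:step}, a pair $(x,u)$ is counted in $e_{t+1}$ only if $A_{x+a_i(u)}$ captures $u$ for at least two values of $i$. There are two cases.

{\bf i.} For one of these values, $x+a_i(u)\notin H$. For each $i$ the map $(x,u)\mapsto(x+a_i(u),u)$ is a bijection. By Lemma~\ref{lem:hash}, the number of such pairs is thus at most $3\sum_{z\notin H}|A_z|/7\le3e_t/7$.

{\bf ii.} Two of the points $x+a_i(u)$ lie in $H$. By Lemma~\ref{lem:shift}, the number of such pairs is at most
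$$
3\left(\frac{Ue_t^2}{L^2P}+\frac{4\sqrt{jU}\,e_t}{L}\right)
=\left(\frac{3e_t}{2^{24}jP}+\frac{12}{2^{12}}\right)e_t\le0.003\,e_t .
$$
Since $3/7+0.003<0.44$, this proves \eqref{eq:contract}. By induction, $e_t\le0.44^tjP$ for all $t$.

{\bf Step 3: the number of steps.}
Let $T$ be the least non-negative integer with $(3/2)^T\ge j$. Then $V_T\ge w_T\ge2^j$, and we keep the first $2^j$ formulas of $\Phi^{(T)}$. Since $57<(3/2)^{9.98}$ and $(3/2)^{T-1}<j$, their size is $57^T\le57j^{9.98}$. Since $0.44<(3/2)^{-2.02}$, we have $e_T\le j^{-2.02}\cdot jP$.
\end{proof}

Fix the families $\Phi^{j,P}$ once and for all, and let $\ell_j:=\lceil j^{0.01}\rceil$. We can now prove the sparse ergodic theorem. Note that the formulas in it do not depend on the starting points $s_n$.

\begin{lem}\label{lem:erg}
Let $(\xi_i)_{i\in\Z}$ be a stationary ergodic binary process with mean $p$, and let $\bar\xi^{\,j}_i:=(\xi_i+\dots+\xi_{i+\ell_j-1})/\ell_j$.
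\begin{enumerate}
\item[(i)] For every $\epsilon>0$, the sets $E_j:=\{i\in\Z:|\bar\xi^{\,j}_i-p|>\epsilon\}$ satisfy $|E_j\cap[-2^{j+2},2^{j+2}]|=o(2^j)$ almost surely.
\item[(ii)] Let $c\in(0,1]$, and let $s_n\in1..n$ be any deterministic sequence. For $n\ge2$ put $j:=\lfloor\log n\rfloor$, $P:=\lceil c2^j\rceil$ and $u(n):=n-2^j+1$. Then
$$
\lim_{n\to\infty}\Phi^{j,P}_{u(n)}\big(\bar\xi^{\,j}_{s_n},\dots,\bar\xi^{\,j}_{s_n+P-1}\big)=p\quad\text{a.s.}
$$
\end{enumerate}
\end{lem}
\begin{proof}
(i) For $\ell\in\N$, let $E^*_\ell$ be the set of those $i$ for which the mean of $\xi_{i..i+\ell'-1}$ differs from $p$ by more than $\epsilon$ for some $\ell'\ge\ell$. By the ergodic theorem, $\eta_\ell:=\Pr(0\in E_\ell^*)\to0$ as $\ell\to\infty$. By the ergodic theorem again, $|E^*_\ell\cap[-N,N]|/(2N)\to\eta_\ell$ almost surely as $N\to\infty$. For every $\ell$ we have $E_j\subset E^*_\ell$ for all large $j$, and (i) follows.

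(ii) Fix $\epsilon>0$. For $j\in\N$, $s\in\Z$ and $u\in1..2^j$, let $F_j(s,u)$ be the event that
$$
\big|\Phi^{j,P}_u(\bar\xi^{\,j}_s,\dots,\bar\xi^{\,j}_{s+P-1})-p\big|>\epsilon
\qquad\text{and}\qquad
|E_j\cap(s-P,s+2P)|\le\delta_0P .
$$
We claim that on every sample path
\begin{equation}\label{eq:path}
\sum_{x=0}^{P-1}\sum_{u=1}^{2^j}\I\{F_j(x,u)\}\le Pj^{-1.02}.
\end{equation}
Let $E\subset\Z_P$ be the image of $E_j\cap[0,2P)$ modulo $P$. Suppose that $F_j(x,u)$ occurs, where $x\in0..P-1$. Then $|E|\le\delta_0P$, because $[0,2P)\subset(x-P,x+2P)$. Moreover, if $s\in0..P-1$ and $\tau_x\I_E(s)=0$, then the integer $x+s$ is not in $E_j$, so that $\bar\xi^{\,j}_{x+s}\in[p-\epsilon,p+\epsilon]$. By \eqref{eq:robust} we must have $\Phi_u^{j,P}(\tau_x\I_E)=1$. Thus \eqref{eq:path} follows from Lemma~\ref{lem:formulas}.

By stationarity, $\Pr(F_j(s,u))$ does not depend on $s$. Taking expectations in \eqref{eq:path} and dividing by $P$, we obtain
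$$
\sum_{n=2^j}^{2^{j+1}-1}\Pr\big(F_j(s_n,u(n))\big)=\sum_{u=1}^{2^j}\Pr\big(F_j(0,u)\big)\le j^{-1.02}.
$$
This is summable over $j$. So almost surely only finitely many of the events $F_j(s_n,u(n))$ occur. Finally, $(s_n-P,s_n+2P)\subset[-2^{j+2},2^{j+2}]$ and $P\ge c2^j$. By (i), the second condition in $F_j(s_n,u(n))$ therefore holds for all large $n$, and so the first one fails for all large $n$. Letting $\epsilon$ run through the positive rationals completes the proof.
\end{proof}

\subsection{Proofs of the upper bounds}
In each case we define $\hat p_n(I,B)$ for $I=[\alpha,\beta]\in\mathcal I$ and a cube $B$ of dimension $m$. We then check \eqref{eq:window} and choose $r_n\to\infty$ within the budget, after which Lemma~\ref{lem:alg} gives consistency. For the finitely many $n$ for which a definition involves an empty average or entries outside the window, we read nothing and set $\hat p_n(I,B):=0$.

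When checking \eqref{eq:window} we have $I\subset(\theta_{k-1},\theta_k)$. The window then lies in the $k$th segment, and begins at entry
$$
s_n:=\lceil\alpha n\rceil-\lfloor n\theta_{k-1}\rfloor\in1..n
$$
of the $k$th row. We write $\xi_i:=\I\{Y^{(k)}_{i..i+m-1}\in B\}$.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $c:=(\beta-\alpha)/2$, and let $j$, $P$ and $u(n)$ be as in Lemma~\ref{lem:erg}(ii). Denote the frequency of $B$ in the short block starting at $t$ by
\begin{equation}\label{eq:block}
f_n(t):=\nu(X_{t..t+\ell_j+m-2},B),
\end{equation}
and define
$$
\hat p_n(I,B):=\Phi^{j,P}_{u(n)}\big(f_n(\lceil\alpha n\rceil),\dots,f_n(\lceil\alpha n\rceil+P-1)\big).
$$
Since $P-1\le cn$, all these blocks lie in the window for large $n$. If $I\subset(\theta_{k-1},\theta_k)$, then $f_n(\lceil\alpha n\rceil+s)=\bar\xi^{\,j}_{s_n+s}$ for $s\in0..P-1$. The process $\xi$ is stationary ergodic with mean $\rho_k(B)$, so Lemma~\ref{lem:erg}(ii) gives \eqref{eq:window}. This involves one row at a time, so the dependence between the rows plays no part.

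Only the arguments that occur in the formula have to be computed. This takes at most $57j^{9.98}(\ell_j+m-1)\le114\,m(\log n)^{9.99}$ reads, at positions that do not depend on the data. Hence $r$ comparisons need at most $C_r(\log n)^{9.99}$ reads, where $C_r$ depends only on $r$. Let $r_n$ be the largest $r\le n$ with $C_r\le(\log n)^{0.01}$, or $0$ if there is none. Then $r_n\to\infty$ and the budget is respected.
\end{proof}

For the next two proofs, let $\nu_n(I,B):=\nu(X_{\lceil\alpha n\rceil..\lfloor\beta n\rfloor},B)$. If the $k$th row is AMS ergodic, then $\max_{t\le n}|\xi_1+\dots+\xi_t-t\rho_k(B)|=o(n)$ almost surely. The number of occurrences of $B$ in the window is a difference of two such partial sums, and the length of the window is linear in $n$. Hence
\begin{equation}\label{eq:full}
\nu_n(I,B)\to\rho_k(B)\ \text{ a.s.}\qquad\text{whenever }I\subset(\theta_{k-1},\theta_k).
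\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:log}(ii)]
Let $\hat p_n(I,B)$ be the mean of $\I\{X_{t..t+m-1}\in B\}$ over $\lceil r_n\log n\rceil$ independent uniform positions $t\in\lceil\alpha n\rceil..\lfloor\beta n\rfloor-m+1$. If $r_n=r$ and $n\ge2$, the algorithm makes at most $C'_r\log n$ reads, where $C'_r$ depends only on $r$. Let $r_n$ be the largest $r<n$ with $C'_r\log n\le q(n)$, or $0$ if there is none. Then $r_n\to\infty$. Hoeffding's inequality, applied conditionally on the rows, gives for large $n$
$$
\Pr\big(|\hat p_n(I,B)-\nu_n(I,B)|>\epsilon\big)\le2\exp(-2\epsilon^2r_n\log n).
$$
This is summable for every $\epsilon>0$. The Borel--Cantelli lemma and \eqref{eq:full} give \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:ams}]
Suppose that $q(n)\ge2\delta n$ for large $n$, where $\delta>0$. Enumerate the open subintervals of $(0,1)$ with rational endpoints. Inside the $i$th one choose a closed interval of positive length at most $\delta2^{-i}$, and let $\mathcal I$ consist of the chosen intervals. Take $\hat p_n:=\nu_n$, so that \eqref{eq:window} is \eqref{eq:full}. With $r_n:=\lfloor\sqrt n\rfloor$, the windows used contain at most $\delta n+2\sqrt n$ positions. This is within the budget for large $n$; for the remaining $n$ put $r_n:=0$.
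\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:fixed}]
We may assume that $\delta<1$. The set $S:=\N\cap\bigcup_{i\in\N}[i^2,i^2+\delta i]$ has density $\delta/2$. Let $\hat p_n(I,B)$ be the mean of the frequencies $f_n(t)$ of \eqref{eq:block} over all $t$ whose block lies in $S\cap[\alpha n,\beta n]$. This set contains order $\sqrt n$ runs of length of order $\sqrt n$, so the number of such $t$ is at least a positive constant times $n$ for large $n$. Suppose that $I\subset(\theta_{k-1},\theta_k)$ and $\epsilon>0$. By Lemma~\ref{lem:erg}(i), almost surely all but $o(n)$ of these frequencies are within $\epsilon$ of $\rho_k(B)$. This gives \eqref{eq:window}, and we take $r_n:=n$.
\end{proof}

\subsection{Proofs of the lower bounds}
The three lower bounds use the same configuration. Fix $\theta_k:=\frac12+\frac{k}{2(\kappa+1)}$ for $k=2..\kappa$, and let $\theta_1$ range over $[1/4,1/2]$. The odd-numbered rows are identically $0$, and the rows $4,6,\dots$ are identically $1$. The second row is a binary process $Y$, to be chosen, in which the symbol $1$ has a positive limiting frequency. Thus $\rho_k\ne\rho_{k+1}$ for all $k$.

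The {\em reference sample} of length $n$ is obtained by replacing $Y$ with zeros. It does not depend on $\theta_1$. Given an estimator, let $S_n$ be the set of positions that it reads on the reference sample, and let $g_n$ be its first output there. Both depend only on $n$ and the seed.

\begin{lem}\label{lem:mask}
If $Y_i=0$ for every positive $i\in S_n-\lfloor n\theta_1\rfloor$, then $\hat\theta_1(n)=g_n$.
\end{lem}
\begin{proof}
The sample agrees with the reference sample on $S_n$. By induction on the number of reads, the estimator reads the same positions and sees the same values on both. It therefore gives the same output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}(i)]
There are $C\ge1$ and infinitely many $N$ with $q(N)\le C\log N$. Below, $N$ tends to infinity through these values. Since $q$ is non-decreasing, $|S_n|\le Q:=C\log N$ for all $n\le N$. Let $Y$ be i.i.d.\ with $\Pr(Y_i=0)=2^{-1/(8C)}$. Then $Y$ vanishes on any given set of at most $Q$ positions with probability at least $N^{-1/8}$. Draw $\theta_1$ uniformly from $[1/4,1/2]$, independently of $Y$ and of the seed $\omega$. Put
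$$
J:=\lfloor N^{1/4}\rfloor,\qquad D:=\lfloor N^{3/4}/2\rfloor,\qquad n_i:=N-iD,\qquad R_i:=S_{n_i}-\lfloor n_i\theta_1\rfloor\qquad(i=1..J).
$$
All the $n_i$ lie in $[N/2,N]$.

{\bf Step 1: the same data cannot be reused.}
If $R_i$ and $R_{i'}$ intersect for some $i\ne i'$, then $|(n_i-n_{i'})\theta_1-(t-t')|<1$ for some $t\in S_{n_i}$ and $t'\in S_{n_{i'}}$. Given $\omega$, each choice of $i,i',t,t'$ confines $\theta_1$ to an interval of length at most $2/D$. So the sets $R_i$ are pairwise disjoint except with probability at most $8J^2Q^2/D=o(1)$.

{\bf Step 2: many reference outputs are wrong.}
Call $i$ {\em wrong} if $|g_{n_i}-\theta_1|>1/32$. Given $\omega$, each $i$ fails to be wrong with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ there are at least $J/2$ wrong indices.

{\bf Combining the steps.}
Condition on values of $\omega$ and $\theta_1$ for which the $R_i$ are disjoint and at least $J/2$ indices are wrong. The events $\{Y=0\text{ on }R_i\cap\N\}$ are then independent. The probability that none of them occurs for a wrong $i$ is at most $(1-N^{-1/8})^{J/2}=o(1)$. By Lemma~\ref{lem:mask},
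$$
\Pr\big(|\hat\theta_1(n)-\theta_1|>1/32\text{ for some }n\ge N/2\big)\ge1/2-o(1).
$$
These events decrease as $N$ grows, so their intersection has probability at least $1/2$. By Fubini's theorem, the same bound holds for some fixed value of $\theta_1$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:ams}]
Take a deterministic estimator with budget $q$, where $\liminf q(n)/n=0$. Choose $n_1<n_2<\cdots$ with $q(n_j)\le4^{-j}n_j$. Call an integer $x$ {\em $j$-crowded} if $|S_{n_j}\cap(x,x+t]|>2^{-j}t$ for some $t\in\N$.

There are finitely many such $x$, and we bound their number by the usual covering argument for maximal inequalities. Let $x_1$ be the least of them, with witness $t_1$. Let $x_2$ be the least one that is at least $x_1+t_1$, with witness $t_2$, and so on. The intervals $[x_i,x_i+t_i)$ cover all $j$-crowded integers, and the intervals $(x_i,x_i+t_i]$ are disjoint. So the number of $j$-crowded integers is at most $\sum_it_i\le2^j|S_{n_j}|\le2^{-j}n_j$.

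It follows that the set of $\theta$ for which $\lfloor n_j\theta\rfloor$ is $j$-crowded has Lebesgue measure at most $2^{-j}$. By the Borel--Cantelli lemma, almost every $\theta$ belongs to only finitely many of these sets. The sequence $(g_{n_j})_j$ has at most one limit. Hence we can fix $\theta_1\in[1/4,1/2]$ and $j_0$ such that $g_{n_j}\not\to\theta_1$, and $\lfloor n_j\theta_1\rfloor$ is not $j$-crowded for any $j\ge j_0$. Let
$$
R:=\N\cap\bigcup_{j\ge j_0}\big(S_{n_j}-\lfloor n_j\theta_1\rfloor\big),\qquad Y_i:=\I\{i\notin R\}.
$$
For all $J\ge j_0$ and $t\in\N$ we have $|R\cap1..t|\le\sum_{j<J}|S_{n_j}|+2^{1-J}t$. Thus $R$ has density zero, and $Y$ is AMS ergodic with the same limiting frequencies as the constant sequence $1$. By Lemma~\ref{lem:mask}, $\hat\theta_1(n_j)=g_{n_j}$ for all $j\ge j_0$, so the estimator is not consistent.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:fixed}]
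Choose integers $N_j$, $j\in\N$, with $N_{j+1}\ge2N_j$ and $|S\cap1..N_j|\le2^{-j-1}N_j$. By Bertrand's postulate there are primes $p_j\in(N_j,2N_j]$, and they are distinct. Let $\phi_j$ be uniform on $\Z_{p_j}$, independently of each other and of the seed. Set $Y_i:=0$ if $(i+\phi_j)\bmod p_j\in S\cap1..N_j$ for some $j$, and $Y_i:=1$ otherwise.

By the Chinese remainder theorem, the multiples of $(1,1,\dots)$ are dense in the compact group $\prod_j\Z_{p_j}$. Translation by this element is therefore ergodic, and $Y$ is stationary ergodic. Also $\Pr(Y_1=0)\le\sum_j2^{-j-1}=1/2$, so $Y$ is an admissible second row.

Take an estimator that reads only positions in $S$, and fix $j$ and the seed. Each $g_n$ is at distance at least $1/8$ from $1/4$ or from $1/2$. So for one value $\theta\in\{1/4,1/2\}$ there are at least $N_j/4$ integers $n\in(N_j/2,N_j]$ with $|g_n-\theta|\ge1/8$. They give at least $N_j/16$ distinct values $\lfloor n\theta\rfloor$, all smaller than $p_j$. Hence, with probability at least $1/32$, we have $\phi_j=\lfloor n\theta\rfloor$ for one of these $n$. In that case $Y$ vanishes at all positive elements of $S_n-\lfloor n\theta\rfloor$, because $S_n\subset S\cap1..N_j$. By Lemma~\ref{lem:mask}, the output for $\theta_1=\theta$ is then $g_n$. Averaging over the seed, we get
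$$
\sum_{\theta\in\{1/4,\,1/2\}}\Pr_{\theta_1=\theta}\Big(\sup_{n>N_j/2}|\hat\theta_1(n)-\theta|\ge1/8\Big)\ge\frac1{32}\qquad\text{for every }j .
$$
For a consistent estimator both terms would tend to $0$ as $j\to\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AdJ} M.~A. Akcoglu and A.~del Junco. Convergence of averages of point transformations. {\em Proc. Amer. Math. Soc.}, 49:265--266, 1975.
\bibitem{AR} N.~Alon and Y.~Roichman. Random Cayley graphs and expanders. {\em Random Structures Algorithms}, 5:271--284, 1994.
\bibitem{BJR} A.~Bellow, R.~Jones and J.~Rosenblatt. Convergence for moving averages. {\em Ergodic Theory Dynam. Systems}, 10:43--62, 1990.
\bibitem{Bourgain} J.~Bourgain. On the maximal ergodic theorem for certain subsets of the integers. {\em Israel J. Math.}, 61:39--72, 1988.
\bibitem{BD} B.~Brodsky and B.~Darkhovsky. {\em Nonparametric Methods in Change-Point Problems}. Kluwer, 1993.
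\bibitem{Calderon} A.~P. Calder\'on. Ergodic theory and translation-invariant operators. {\em Proc. Nat. Acad. Sci. USA}, 59:349--353, 1968.
\bibitem{CEG} R.~Canetti, G.~Even and O.~Goldreich. Lower bounds for sampling algorithms for estimating the average. {\em Inform. Process. Lett.}, 53:17--25, 1995.
\bibitem{CRVW} M.~Capalbo, O.~Reingold, S.~Vadhan and A.~Wigderson. Randomness conductors and constant-degree lossless expanders. In {\em STOC}, 2002.
\bibitem{GT} M.~Graf and V.~Thuot. The sample complexity of multiple change point identification under bandit feedback. arXiv:2605.13252, 2026.
\bibitem{Gray} R.~Gray. {\em Probability, Random Processes, and Ergodic Properties}. Springer, 1988.
\bibitem{JLW} R.~Jones, M.~Lacey and M.~Wierdl. Integer sequences with big gaps and the pointwise ergodic theorem. {\em Ergodic Theory Dynam. Systems}, 19:1295--1308, 1999.
\bibitem{KR} A.~Khaleghi and D.~Ryabko. Nonparametric multiple change point estimation in highly dependent time series. {\em Theoret. Comput. Sci.}, 620:119--133, 2016. arXiv:1203.1515.
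\bibitem{KR12} A.~Khaleghi and D.~Ryabko. Locating changes in highly dependent data with unknown number of change points. In {\em NIPS}, 2012.
\bibitem{KR14} A.~Khaleghi and D.~Ryabko. Asymptotically consistent estimation of the number of change points in highly dependent time series. In {\em ICML}, 2014.
\bibitem{Kovacs} S.~Kov\'acs, H.~Li, L.~Haubner, A.~Munk and P.~B\"uhlmann. Optimistic search: change point estimation for large-scale data via adaptive logarithmic queries. {\em J. Mach. Learn. Res.}, 25, 2024.
\bibitem{LBM} Z.~Lu, M.~Banerjee and G.~Michailidis. Intelligent sampling and inference for multiple change points in extremely long data sequences. arXiv:1710.07420.
\bibitem{Maker} P.~T. Maker. The ergodic theorem for a sequence of functions. {\em Duke Math. J.}, 6:27--30, 1940.
\bibitem{Pinsker} M.~S. Pinsker. On the complexity of a concentrator. In {\em 7th International Teletraffic Congress}, 1973.
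\bibitem{RVW} O.~Reingold, S.~Vadhan and A.~Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. {\em Ann. of Math.}, 155:157--187, 2002.
\bibitem{RB} P.~Rousseeuw and G.~Bassett. The remedian: a robust averaging method for large data sets. {\em J. Amer. Statist. Assoc.}, 85:97--104, 1990.
\bibitem{Rbook} D.~Ryabko. {\em Asymptotic Nonparametric Statistical Analysis of Stationary Time Series}. Springer, 2019. arXiv:1904.00173.
\bibitem{RR} D.~Ryabko and B.~Ryabko. Nonparametric statistical inference for ergodic processes. {\em IEEE Trans. Inform. Theory}, 56:1430--1435, 2010.
\end{thebibliography}

\end{document}
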